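# *Conditionally Optimal Time Exponents for Correlated Anomaly Detection*

Claude

*Autonomous unpublished manuscript*

*ABSTRACT* — Correlated anomaly detection (CAD) searches $n$ data vectors for a set whose absolute correlation matrix has a large principal score or a large mean. This paper studies the time needed to find the best set of size $k$ within additive error $\varepsilon$. General approximation schemes for weighted networks take time exponential in $\varepsilon^{-2}$. For both scores, we give a randomized algorithm with running time $2^{\tilde O(\varepsilon^{-4/3})}$ times a polynomial in the input size, where $\tilde O$ hides powers of $\log(2n/\varepsilon k)$. We also show that the exponent $4/3$ cannot be lowered for any fixed anomaly fraction up to $1/2$, assuming that 3SAT with $m$ clauses has no randomized $2^{O(m^{1-c})}$-time algorithm for any $c>0$. This lower bound holds for the mean at every fixed alert threshold in $(0,1)$, and for the principal score when the threshold may tend to zero. For the principal score at a fixed threshold such as $0.7$, we obtain exponent $1$, which is optimal under the same assumption. The lower bounds are worst-case and use windows whose length grows with $1/\varepsilon$.

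## I. INTRODUCTION

Some anomalies can only be recognized as a group. The machines in a botnet, or the stocks affected by one event, may each look ordinary while moving together. *Correlated anomaly detection* (CAD) is the task of finding such a group in a window of data.

Chen et al. [1] work with the matrix of absolute Pearson correlations. They show that its *principal score*, the top eigenvalue divided by the number of data vectors, degenerates when the anomalies are a small minority. A detector should therefore score subsets of the window. They propose two heuristics for choosing a subset.

- *rPS* samples a subset and raises an alert if its principal score exceeds $0.7$.
- *gPS* fits groups whose mean correlation is constrained to be at least $0.75$.

Neither is guaranteed to find the best subset. We ask how accurate any replacement can be in a given amount of time. There are two challenges.

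- *First challenge*: absolute values destroy positive semidefiniteness, so the simple sampling argument for signed correlations no longer applies. One can treat the matrix as an arbitrary weighted network, as suggested in [1], but the known schemes then cost time exponential in $\varepsilon^{-2}$.
- *Second challenge*: a hard network need not be the absolute correlation matrix of any data. A lower bound must construct actual vectors and control all of their correlations.

The **main contribution** of this paper is a pair of matching bounds, under the 3SAT assumption above and for a fixed anomaly fraction up to $1/2$. The exponent of $1/\varepsilon$ is $4/3$ for the mean correlation, and also for the principal score with an unrestricted threshold. It is $1$ for the principal score at a fixed threshold. Consequently, the best accuracy that can be guaranteed in polynomial time is $(\log n)^{-3/4\pm o(1)}$ in the first two cases and $(\log n)^{-1\pm o(1)}$ in the third.

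Both bounds come from one phenomenon. Roughly, if absolute correlations fluctuate by $h$, then perturbing a fractional selection improves it by about $h^3$. Conditioning on $r$ variables leaves a rounding loss of about $h/\sqrt r$. The net loss is thus about $\max_h(h/\sqrt r-h^3)\asymp r^{-3/4}$. Our hard data, built from mutually unbiased bases, lie at the worst value of $h$.

Section II reviews earlier work. Section III proves the lower bounds and then develops the algorithms. Section IV compares the results and describes their scope.

## II. RELATED WORKS

Additive approximation of dense quadratic problems goes back to [2] and [3]. The fastest general schemes, including [4] and [5], take time exponential in $\varepsilon^{-2}$. The approach closest to ours is correlation rounding [5], [6], [7], which conditions on variables until the remaining covariances are small. Jain, Koehler and Risteski [8] proved that order $\varepsilon^{-2}$ conditionings can be necessary to make the average absolute covariance $\varepsilon$. We stop conditioning earlier and compensate with a perturbation specific to absolute correlations. A different extension of correlation rounding, for the best separable state problem, appears in [9].

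For positive semidefinite matrices, additive schemes with time $n^{\mathrm{poly}(1/\varepsilon)}$ are known for densest $k$-subgraph [10] and sparse PCA (see [11]). We know of no earlier exponent below $2$, or lower bound above $1$, for absolute correlation matrices.

Several of our tools are borrowed. These are truncated Gaussian rounding [12], pipage rounding [13], reduction to a random subproblem [14], and the method of [15] for bounding norms of random submatrices. Comparing $|t|$ with even polynomials in $t$ is familiar from the study of projection constants [16].

## III. MODEL AND ANALYSIS

### A. Problem Statement

Let $x_1,\dots,x_n$ be the data vectors after centering and scaling to unit length, and let $P_{ij}=|\langle x_i,x_j\rangle|$. For a set $S$ of size $k$, define the *mean correlation* and the *principal score* by
$$\mu(S)=\frac1{k^2}\sum_{i,j\in S}P_{ij},\qquad \rho(S)=\frac{\lambda_1(P_S)}{k}.$$
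Write $\mu_k,\rho_k$ for their maxima, and $\varphi$ for the anomaly fraction $k/n$. The notation $\tilde O$ hides a fixed power of $\log(2/\varepsilon\varphi)$, and "poly" is a polynomial in the input size. Real quantities are computed to polynomially many bits.

**Definition 1**. The *alert problem* with threshold $\tau$ and accuracy $\varepsilon$ is to distinguish a best score of at least $\tau$ from a best score of at most $\tau-\varepsilon$. Its *exponent* is the infimum of all $a$ for which a bounded-error algorithm solves it in time $2^{O(\varepsilon^{-a})}\mathrm{poly}$.

Only the lower bounds use the following assumption. It is a randomized form of weak ETH, or the Satisfiability Hypothesis (see [17]). We use neither ETH nor Gap-ETH.

**Assumption 1**. For no $c>0$ does a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $2^{O(m^{1-c})}$.

On a probability space, kernels act as integral operators. Inner products and norms are taken with respect to the probability measure. We use three standard tools.

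*Sampling.* Symmetrizing an empirical process costs a factor $2$. Removing a 1-Lipschitz function that vanishes at $0$ from the resulting Rademacher supremum costs another factor $2$ [18]. In particular, for i.i.d. random vectors $w_1,\dots,w_r$,
$$\mathbb E\sup_{\|u\|\le1}\Big|\frac1r\sum_{j}|\langle u,w_j\rangle|-\mathbb E|\langle u,w_1\rangle|\Big|\le4\sqrt{\mathbb E\|w_1\|^2/r}.\tag{1}$$

*Pipage rounding.* If $K_{ij}=|\langle v_i,v_j\rangle|$, then $K_{ii}+K_{jj}\ge2K_{ij}$. Thus $p^TKp$ plus any linear function is convex along each direction $e_i-e_j$. Moving along these directions turns any $p\in[0,1]^n$ with $\sum p_i=k$ into a $k$-set without decreasing the objective.

*Perturbation.* If a symmetric kernel $E$ has $\|E\|_{\rm op}\le1/4$, then the Schur complement with respect to the constant function gives
$$0\le\lambda_1(1+E)-1-\langle1,E1\rangle\le2\|E1\|_2^2.\tag{2}$$

To construct data, it suffices to give vectors of length at most $1$. We *complete* each to unit length with a private coordinate, which changes only the diagonal of $P$. Replacing $x$ by $(x,-x)/\sqrt2$ then centers it without changing inner products.

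### B. Lower Bounds

By the quasi-linear PCP theorem [19] and the reductions of [20], there are constants $\Delta,\gamma>0$ with the following property. A formula with $m$ clauses can be mapped in polynomial time to an integer $b$ and a simple graph $G$ with $N=m\log^{O(1)}m$ vertices and degrees at most $\Delta$. The maximum cut is at least $b$ if the formula is satisfiable, and at most $b-\gamma N$ otherwise. We call this problem *gap Max-Cut*.

**Proposition 1**. *Reduction from Max-Cut.* Fix $\tau\in(0,1)$ and $\varphi\in(0,1/2]$. Gap Max-Cut reduces in randomized polynomial time, with error probability at most $0.1$, to each of the following alert problems with $k=\lfloor\varphi n\rfloor$:

(a) $\mu$ at threshold $\tau$, with $\varepsilon=\Theta(N^{-3/4})$;

(b) $\rho$ at a threshold of order $N^{-1/4}$, with $\varepsilon=\Theta(N^{-3/4})$;

(c) $\rho$ at threshold $\tau$, with $\varepsilon=\Theta(N^{-1})$.

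We first construct the vectors and prove two lemmas. By taking two copies of $G$, we may fix a maximum cut $\sigma^*\in\{\pm1\}^N$ with $\sum\sigma_i^*=0$. Put
$$Q=\max_{\sigma\in[-1,1]^N}\Big(-\frac1N\sum_{ij\in E(G)}\sigma_i\sigma_j\Big)=\frac{2\,\mathrm{maxcut}(G)-|E(G)|}{N}.$$
In the construction, $O(\cdot)$ depends only on $\Delta$. We choose a small constant $\delta$ with $1/\delta$ an even integer, and then take $N$ sufficiently large.

Let $d$ be the least power of $4$ with $d\ge\delta^{-6}\sqrt N$. The Kerdock construction [21] gives $d/2+1$ explicit orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$. Let $\mathcal A$ consist of the vectors of $d/4$ bases and their negatives. Define $\mathcal B$ in the same way from another $d/4$ bases. The uniform distribution on either set has mean $0$ and covariance $I/d$.

Let $L=2(\Delta+1)$. For tuples $a,a'\in(\mathcal A\cup\mathcal B)^L$, define
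$$\xi_l=\sqrt d\,\langle a_l,a'_l\rangle,\qquad \xi_T=\prod_{l\in T}\xi_l,\qquad W(a,a')=\frac{|\xi_1+\dots+\xi_L|}{c_0}-1,$$
where $c_0\ge1$ is the mean absolute value of a sum of $L$ random signs. When every $\xi_l$ is $\pm1$, Fourier expansion gives
$$W=\sum_T\beta_T\xi_T,\tag{3}$$
where $T$ ranges over nonempty sets of even size. All pairs $T$ have the same coefficient $\beta$. It is positive, because $c_0\beta$ is the probability that $L-2$ random signs sum to zero.

**Lemma 1**. *Kernel Norms.* On $\mathcal A^L$ or $\mathcal B^L$, the kernels $W$ and $\xi_T$ with $|T|\ge2$ have operator norm $O(1/d)$. Each of their rows has mean square $O(1)$.

*Proof*. Each $\xi_l$ has operator norm $d^{-1/2}$ and row mean square $1$. Taking tensor products proves the claims for $\xi_T$. The row bound for $W$ follows from its definition.

The difference between the two sides of (3) is $O(\prod_l(1+|\xi_l|))$. It vanishes unless, for some $l$, the vectors $a_l,a_l'$ come from the same basis. In any row,
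$$\mathbb E(1+|\xi_l|)\le2,\qquad \mathbb E\big[(1+|\xi_l|)1_{\text{same basis}}\big]=4/d+4/d^{3/2}.$$
The difference therefore has absolute row means $O(1/d)$, and Schur's test bounds its operator norm. ∎

Properly color the edges of $G$ with $\Delta+1$ colors. We assign each vertex $i$ a tuple $a^i\in\mathcal A^L$. For each edge of color $c$, draw independent uniform $u,v\in\mathcal A$. In positions $2c-1,2c$, give one endpoint $(u,v)$ and the other $(u,-v)$. Fill all unused positions independently. Each $a^i$ is uniform and is independent of the collection of tuples at its non-neighbors.

For $\sigma\in[-1,1]^N$ and $y\in\mathcal B^L$, put
$$D_\sigma(y)=\frac1N\sum_i\sigma_iW(a^i,y),\qquad M_{ij}=\mathbb E_y\,W(a^i,y)W(a^j,y),\qquad V=\sum_T\beta_T^2+2\beta^2Q.$$
Formula (3) is exact for $W(a^i,y)$. In particular, $\mathbb E_yD_\sigma=0$ and $|D_\sigma|\le L$.

**Lemma 2**. *Encoding the Cut.* With probability at least $0.9$, all of the following hold.

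(i) $|\sum_{i,j}\sigma_i\sigma'_jW(a^i,a^j)|=O(N^{3/2})$ for all $\sigma,\sigma'\in[-1,1]^N$.

(ii) $\sum_j|W(a^i,a^j)|=O(N)$ for every $i$.

(iii) $N\|D_\sigma\|_2^2\le V+O(\delta^6)$ for all $\sigma$, and $N\|D_{\sigma^*}\|_2^2\ge V-O(\delta^6)$. The matrix $M$ has spectral norm $O(\delta^6\sqrt N)$.

(iv) $\mathbb E_yD_{\sigma^*}^4=O(N^{-2})$.

*Proof*. We bound a constant number of nonnegative quantities in expectation and apply Markov's inequality.

Let $H$ be a kernel from Lemma 1, and let $\sum'$ run over distinct nonadjacent pairs. We claim
$$\mathbb E\max_{\sigma,\sigma'}\Big|\sum\nolimits'\sigma_i\sigma_j'H(a^i,a^j)\Big|=O(N^{3/2}).\tag{4}$$
First restrict the sum to $I\times J$, where $I,J$ are disjoint and $I\cup J$ is an independent set. The tuples involved are then i.i.d. Condition on those in $J$ and apply (1) to the vectors $(H(a^i,a^j))_{j\in J}$. The expected maximum is at most
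$$N\max_{\sigma'}\Big\|\sum_{j\in J}\sigma_j'H(\cdot,a^j)\Big\|_2+O(N^{3/2}).$$
The remaining maximum equals $\sup_{\|u\|_2\le1}\sum_j|\langle u,H(\cdot,a^j)\rangle|$. By (1) and Lemma 1, its expectation is $O(N/d+\sqrt N)=O(\sqrt N)$.

Now label the vertices independently and uniformly by $0,1,2$. Let $I$ and $J$ consist of the vertices labeled $1$ and $2$, respectively, whose neighbors are all labeled $0$. For vertices at distance at least three, $\Pr(i\in I,j\in J)=\pi_i\pi_j$, where $\pi_i=3^{-1-\deg i}$. Average the restricted sums with coefficients $\sigma_i/\pi_i$ and $\sigma_j'/\pi_j$. This recovers the sum in (4), apart from $O(N)$ pairs at distance two. Their expected absolute contribution is $O(N)$, which proves (4).

(i) Apply (4). Equal and adjacent pairs add only $O(N\sqrt d)=o(N^{3/2})$.

(ii) We have $W(a^i,a^j)=O(1)$ unless the tuples agree up to sign in some position. The expected number of such pairs is $O(N+N^2/d^2)=O(N)$. Agreement in a given position is an equivalence relation, so when there are $O(N)$ pairs, every class has size $O(\sqrt N)$. These entries add $O(\sqrt{Nd})=o(N)$ to any row.

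(iii) By (3) and the independence of the positions of $y$,
$$M_{ij}=\sum_T\beta_T^2\prod_{l\in T}\langle a^i_l,a^j_l\rangle .$$
Write $M=(\sum_T\beta_T^2)I-\beta^2\mathrm{Adj}(G)+R$, so that $R_{ii}=0$. On an edge of color $c$, the set $T=\{2c-1,2c\}$ contributes exactly $-\beta^2$. Every other $T$ contains a position with independent entries, so $\mathbb ER_{ij}^2=O(1/d)$. On a nonadjacent pair, $R_{ij}=\sum_T\beta_T^2d^{-|T|/2}\xi_T(a^i,a^j)$. Hence (4) and Lemma 1 give
$$\mathbb E\max_\sigma|\sigma^TR\sigma|=O\Big(\frac N{\sqrt d}+\frac{N^{3/2}}d\Big)=O(\delta^6N),\qquad \mathbb E\|R\|_F^2=O\Big(\frac Nd+\frac{N^2}{d^2}\Big)=O(\delta^{12}N).$$
The claims follow from $N\|D_\sigma\|_2^2=\sigma^TM\sigma/N$.

(iv) For fixed $y$, the variables $W(a^i,y)$ are bounded and centered. A product of four has mean zero unless each index equals or neighbors another. There are $O(N^2)$ such quadruples. ∎

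*Proof of Proposition 1*. Assume the conclusions of Lemma 2. Set $\omega=\delta^2/\sqrt N$ and $\eta=\delta^6/\sqrt N$, so $1/d\le\eta$.

*The data.* We first describe the data as a probability space. Mass $\delta^3$ is spread uniformly over the vertices. The remaining mass is spread uniformly over *probes* $(y,t)\in\mathcal B^L\times[-1,1]$. Define amplitudes
$$A(i)=1,\qquad A(y,t)=1+\omega t-\delta^3D_{\mathbf 1}(y).$$
Then $1/2\le A\le2$, $\mathbb EA=1$ and $\|A-1\|_2=O(N^{-1/2})$. A point's vector is its tuple, $a^i$ or $y$, multiplied by $A/(2\sqrt L)$. The kernel of absolute inner products is
$$\alpha\,AA'(1+W),\qquad \alpha=\frac{c_0}{4L\sqrt d},$$
where a prime denotes evaluation at the second point.

*The mean correlation.* A fractional selection of half the mass has density $1+\sigma$, where $|\sigma|\le1$ and $\mathbb E\sigma=0$. Its mean correlation is $\alpha\Psi(\sigma)$, where
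$$\Psi(\sigma)=(\mathbb Eg)^2+\langle g,Wg\rangle,\qquad g=(1+\sigma)A.$$
The first term equals
$$1+2(1-\delta^3)\,\mathbb E_{y,t}[\sigma(\omega t-\delta^3D_{\mathbf 1})]+O(1/N).$$
In the second term, vertex–vertex pairs contribute $O(\eta)$ by Lemma 2(i), and probe–probe pairs contribute $O(\eta)$ by Lemma 1. The mixed pairs contribute
$$2\delta^3(1-\delta^3)\,\mathbb E_{y,t}[\sigma(D_{\mathbf 1}+D_\sigma)]+O(1/N),$$
where $D_\sigma$ uses the values of $\sigma$ on the vertices. The terms containing $D_{\mathbf1}$ cancel. With $z=\delta\sqrt N D_\sigma$, we obtain
$$\Psi(\sigma)=1+2(1-\delta^3)\,\omega\,\mathbb E_{y,t}[\sigma\cdot(t+z)]+O(\eta).$$

For an upper bound, use $\mathbb E_t|t+z|\le(1+z^2)/2$ and Lemma 2(iii).

For a lower bound, use $\sigma^*$ on the vertices. Let $\zeta$ be obtained by truncating $z$ to $[-1/2,1/2]$ and subtracting the mean. Select $\sigma(y,t)=\mathrm{sign}(t+\zeta(y))$. Then $\mathbb E\sigma=0$ and
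$$\mathbb E_t[\sigma\cdot(t+z)]=\tfrac12\big(1+z^2-(z-\zeta)^2\big).$$
By Lemma 2(iv), $\|z-\zeta\|_2^2\le4\mathbb Ez^4=O(\delta^4)$. Since $\omega\delta^4=\eta$, the two bounds give
$$\max_\sigma\Psi(\sigma)=1+(1-\delta^3)\,\omega\,(1+\delta^2V)+O(\eta).\tag{5}$$

*The principal score.* On any selection, the kernel divided by $\alpha$ is $1+E$, where $E=(AA'-1)+AA'W$. We have $\|E\|_{\rm op}=O(\delta^{3/2})$. This follows from Lemma 1 on the probe block, Lemma 2(ii) on the vertex block, and the Hilbert–Schmidt norm on the other terms. We bound $\|E1\|_2^2$ term by term.

- The term $AA'-1$ gives $O(1/N)$.
- The probe block gives $O(1/d^2)$.
- Vertices acting on probes give $O(1/N)$, by Lemma 2(iii).
- Probes acting on vertices give $O(\|M\|/N)=O(\eta)$.
- The vertex block gives $O(\delta^9/\sqrt N)$. Indeed, its weighted row averages are $O(1)$ by Lemma 2(ii), and their mean absolute value is $O(N^{-1/2})$ by Lemma 2(i).

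By (2), the principal score of every selection is within $O(\alpha\eta)$ of its mean correlation.

*A finite instance.* Divide the space into $n=\delta^{-3}N|\mathcal B|^L$ cells of equal mass. Each cell is a copy of a vertex, or one $y$ together with an interval of values of $t$. Replace $t$ by the midpoint of its interval. This multiplies every kernel entry, and hence both scores, by $1+O(\omega/N)$.

Put $k=n/2$. Pipage rounding converts fractional selections to sets without reducing the mean. Completing the vectors changes either score by at most $1/k=o(\alpha\eta)$. Thus $\mu_k/\alpha$ and $\rho_k/\alpha$ both equal the right side of (5).

The two cases of gap Max-Cut separate $V$ by at least $4\beta^2\gamma$. For small fixed $\delta$, the resulting gap of order $\delta^4/\sqrt N$ exceeds the error $O(\delta^6/\sqrt N)$. Since $\alpha$ has order $N^{-1/4}$, both scores have a gap of order $N^{-3/4}$ at a known location. This proves (b) for $\varphi=1/2$.

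*A fixed threshold for the mean.* Add $k_0=\Theta(k)$ copies of one new orthogonal unit vector, and ask for a set of size $k+k_0$. By Lemmas 1 and 2(ii), every original row of $P$ has sum $O(\alpha k)=o(k)$. Omitting $j$ new vectors therefore loses at least $jk_0$ from the sum of correlations and gains only $o(jk)$. The new optimum is
$$\frac{k_0^2+k^2\mu_k}{(k+k_0)^2}.$$
Choose $k_0$ so that the midpoint of the gap is mapped to $\tau+O(1/k)$. This proves (a).

*A fixed threshold for the principal score.* Let $w_i$ be the incidence vector of vertex $i$ in an orientation of $G$, extended by a private coordinate to have squared length $\Delta$. Take the $2N$ vectors $(\sqrt t,\pm cw_i)$, complete them, and put $k=N$. For $t$ near $\tau$ and a small constant $c$, all inner products are nonnegative. Moreover, $P-t\mathbf 1\mathbf 1^T$ has spectral norm $O(1)$.

The second components of a selected set sum to $c\sum_i\sigma_iw_i$, with $\sigma_i\in\{0,\pm1\}$. The largest possible squared length is $c^2N(\Delta+2Q)$. Hence, by (2),
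$$\mu_k=t+\frac{1-t+2c^2Q}{N},\qquad \rho_k=\mu_k+O_\tau(N^{-2}).$$
Choosing $t$ to center the gap at $\tau$ proves (c).

In all three cases, at least half the vectors are selected. Adding vectors orthogonal to all others does not change either optimum, and gives the required fraction $\varphi$. ∎

### C. Instability of Absolute Correlations

We now turn to algorithms. The next proposition shows that a matrix of absolute inner products either has small fluctuations or admits a profitable perturbation.

Let $K_{ij}=|\langle v_i,v_j\rangle|$ with $\|v_i\|\le1$, and give the indices a probability measure $\nu$. Define $\kappa=\|K\|_2=\|\mathbb E_\nu vv^T\|_F$ and
$$\lambda=\max\{\langle K,T\rangle:\ T\succeq0,\ T_{ii}\le1,\ T1=0\}\in[0,1].\tag{6}$$
In particular, $\langle g,Kg\rangle\le\lambda$ whenever $|g|\le1$ and $\mathbb Eg=0$.

**Proposition 2**. *Instability.* There are a set $Z$, numbers $b_i$, and a kernel $H$ with $|H|\le2$ such that
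$$K_{ij}=H_{ij}+K_{ij}\big(1_Z(i)+1_Z(j)\big)+b_i+b_j$$
on the support of $\nu$, and
$$\|H\|_2+\nu(Z)\le23\min\{\lambda^{1/3},\sqrt{\lambda/\kappa}\}.$$
When $\kappa=0$, the right side is read as $0$.

*Proof*. The case $\kappa=0$ is trivial. Otherwise put $U=\mathbb E\,vv^T/\kappa$ and $u_i=\sqrt{v_i^TUv_i}\in[0,1]$. Then $\mathbb Eu^2=\kappa$ and $\mathbb E_jK_{ij}^2=\kappa u_i^2$.

The kernel $T_{ij}=K_{ij}^2-u_i^2u_j^2$ is the Gram matrix of the matrices $v_iv_i^T-u_i^2U$, which have mean zero. It is therefore feasible in (6). With $h_{ij}=K_{ij}-u_iu_j$,
$$\mathbb E\,h_{ij}^2(K_{ij}+u_iu_j)=\langle K,T\rangle-\langle u,Tu\rangle\le\lambda.\tag{7}$$
Since $|h_{ij}|\le K_{ij}+u_iu_j$, this gives $\|h\|_2\le\|h\|_3\le\lambda^{1/3}$.

Consider any $Z$ whose complement $Y$ has positive mass. Let $h_Y=h1_{Y\times Y}$, let $c$ be the mean of $u$ on $Y$, and put $g=(u-c)1_Y$. Then
$$\lambda\ge\langle g,Kg\rangle\ge\|g\|_2^4-\|h_Y\|_2\|g\|_2^2,\qquad\text{so}\qquad \|g\|_2^2\le\|h_Y\|_2+\sqrt\lambda.\tag{8}$$
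Set $\tilde u=u1_Y-c=g-c1_Z$ and $H=h_Y+\tilde u\tilde u^T-K1_{Z\times Z}$. The required identity holds with $b=c\tilde u+c^2/2$. Also $|H|\le2$, and
$$\|H\|_2+\nu(Z)\le2\|h_Y\|_2+\sqrt\lambda+3\nu(Z).\tag{9}$$

If $\kappa\le6\lambda^{1/3}$, take $Z=\emptyset$. The right side of (9) is at most $3\lambda^{1/3}\le3\sqrt{6\lambda/\kappa}$.

Suppose instead that $\kappa>6\lambda^{1/3}$. Applying (8) with $Z=\emptyset$ gives $\mathrm{Var}(u)\le2\lambda^{1/3}$. Hence
$$\mathbb EK=\kappa-\mathrm{Var}(u)+\mathbb Eh\ge\kappa/2.$$
Take $Z=\{i:u_i^2<\kappa/64\}$ and $q=\nu(Z)$. Each row indexed by $Z$ has mean at most $u_i\sqrt\kappa\le\kappa/8$. Testing (6) with $1_Z-q$ gives
$$\lambda\ge-2q^2\kappa/8+q^2\kappa/2=q^2\kappa/4.$$
On $Y\times Y$ we have $u_iu_j\ge\kappa/64$, so (7) gives $\|h_Y\|_2\le8\sqrt{\lambda/\kappa}$. Thus (9) is at most $23\sqrt{\lambda/\kappa}\le23\lambda^{1/3}$. ∎

### D. Randomized Rounding

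We allow a linear term in the objective, because the principal score will require one. With $K$ as above and $|\ell_i|\le B$, where $B\ge1$, put
$$F(p)=\frac{p^TKp}{k^2}+\frac{\ell^Tp}{k},\qquad p\in[0,1]^n,\quad\sum_ip_i=k.$$

**Proposition 3**. *Rounding.* Suppose we are given $\kappa_0\ge0$ such that $\|\mathbb E_\nu vv^T\|_F\ge\kappa_0$ for every probability measure $\nu$ on the indices. For $0<\varepsilon\le1$, a $k$-set within $\varepsilon$ of $\max F$ can be found with probability at least $2/3$ in time
$$\exp\Big(O\big(\min\{\varepsilon^{-4/3},(\kappa_0\varepsilon)^{-1}\}\log^{O(1)}(2B/\varepsilon\varphi)\big)\Big)\,\mathrm{poly}.$$

*Proof*. *Step 1: subsampling.* Put $\psi_i=(K_{i1},\dots,K_{in},\ell_i/B,1)$ and draw $n'$ independent uniform indices $i_a$. Compare the convex sets
$$\Big\{\frac1n\sum_ip_i\psi_i:p\in[0,1]^n\Big\},\qquad\Big\{\frac1{n'}\sum_aq_a\psi_{i_a}:q\in[0,1]^{n'}\Big\}.$$
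Their support functions at $\pi$ are the population and sample means of $(\pi\cdot\psi)_+$. Their Hausdorff distance $\delta$ in $\ell_\infty$ is the largest difference between these means over $\|\pi\|_1\le1$. Symmetrize, remove the positive part by contraction, and remove the absolute values in $K$ by a second contraction. This gives $\mathbb E\delta\le16/\sqrt{n'}$.

If $p$ and $q$ have images within $\delta$, their quadratic forms, normalized by $n^2$ and $n'^2$, differ by at most $2\delta$. To see this, replace one argument at a time. Their normalized masses differ by at most $\delta$. After adjusting the masses to $k$ and $\lceil\varphi n'\rceil$, the objectives differ by $O(B(\delta+1/n')/\varphi^2)$.

A solution on the sample can therefore be lifted by linear programming and pipage rounding. After reducing $\varepsilon$ by a constant factor, we may assume $n\le(2B/\varepsilon\varphi)^{O(1)}$.

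*Step 2: relaxation.* Fix an integer $r$ and put $\eta=4/\sqrt r$. By (1), there are indices $j_1,\dots,j_r$ such that the indicator $\sigma$ of an optimal set satisfies
$$\Big|\frac{(K\sigma)_i}{k}-\frac1r\sum_tK_{ij_t}\Big|\le\eta\quad\text{for all }i.\tag{10}$$
Try all $n^r$ choices. For each, solve the Sherali–Adams relaxation of (10), $\sigma\in\{0,1\}^n$ and $\sum\sigma_i=k$.

Explicitly, maximize $\tilde{\mathbb E}F$ over linear functionals on multilinear polynomials of degree at most $r+2$, with $\tilde{\mathbb E}1=1$. Impose each linear constraint, including $0\le\sigma_i\le1$, after multiplication by any product of at most $r+1$ literals $\sigma_j$ or $1-\sigma_j$. This takes time $(2n)^{O(r)}$. For the correct choice, the value is at least $\max F$.

*Step 3: conditioning.* For the current functional, write
$$p_i=\tilde{\mathbb E}\sigma_i,\qquad s_i=\min(p_i,1-p_i),\qquad\Gamma_{ij}=\tilde{\mathbb E}\sigma_i\sigma_j-p_ip_j,\qquad\Lambda=\frac1{k^2}\sum_{i,j}\frac{\Gamma_{ij}^2}{s_is_j+|\Gamma_{ij}|},$$
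with $0/0=0$. One step makes one of the following moves, each with probability $1/2$.

- Choose $i$ with probability $p_i/k$ and condition on $\sigma_i=1$.
- Choose each $i$ with $p_i>1/2$ with probability $1/(2k)$, draw $\sigma_i$ from its marginal, and condition on the result. Do nothing with the remaining probability.

Both moves preserve moments of degree at most two in expectation. For the first move, this uses $\sum\sigma_i=k$.

Let $E_i$ be the event $\sigma_i=1$ if $p_i\le1/2$, and the event $\sigma_i=0$ otherwise. A step conditions on $E_i$ with probability at least $s_i/(4k)$. Doing so changes $p_j$ by $\pm\Gamma_{ij}/s_i$.

Consider the sum of the binary entropies of the $p_j$, which is initially at most $k\ln(e/\varphi)$. Its expected decrease is the expected sum of the relative entropies of the new marginals from the old. Changing $p_j$ by $x$ has relative entropy at least $x^2/(2(s_j+|x|))$. The expected decrease is therefore at least $k\Lambda/8$.

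Stop after a uniformly random number of steps in $\{0,\dots,r-1\}$. Then
$$\mathbb E\Lambda\le8\ln(e/\varphi)/r,\tag{11}$$
and the expectation of $\tilde{\mathbb E}F$ is still at least $\max F$.

*Step 4: the loss.* Put $w=\sum_i s_i/k\le1$. If $w=0$, then $p$ is a set and there is no loss. Otherwise apply Proposition 2 with $\nu_i=s_i/(wk)$, and put $\zeta=w\min\{\lambda^{1/3},\sqrt{\lambda/\kappa}\}$. We have
$$\tilde{\mathbb E}F-F(p)=k^{-2}\sum_{i,j}K_{ij}\Gamma_{ij}.$$
The matrix $\Gamma$ vanishes off the support of $\nu$ and has zero row sums. Thus the terms $b_i+b_j$ contribute nothing.

For $H$, pairs with $|\Gamma_{ij}|\le s_is_j$ contribute at most $w\|H\|_2\sqrt{2\Lambda}$ by Cauchy–Schwarz. The other pairs contribute at most $4\Lambda$.

Finally, $k^{-1}\sum_jK_{ij}\Gamma_{ij}$ equals $\pm s_i$ times the change in $\tilde{\mathbb E}(K\sigma)_i/k$ on conditioning on $E_i$. By (10), its absolute value is at most $2\eta s_i$. The terms involving $Z$ therefore contribute at most $4\eta w\nu(Z)$. Altogether,
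$$\tilde{\mathbb E}F-F(p)\le4\Lambda+O\big(\zeta\sqrt{\Lambda+\eta^2}\big).\tag{12}$$

*Step 5: the gain.* Solve the semidefinite program (6) within $\varepsilon/20$. Draw a centered Gaussian vector $X$ with the resulting covariance $T$. Then $\mathbb E_\nu X=0$ almost surely. Truncate its coordinates to $[-R,R]$, subtract their $\nu$-mean, and divide by $2R$. Call the result $g$.

Since $|g|\le1$ and $\mathbb E_\nu g=0$, the point $p'_i=p_i+s_ig_i$ is feasible. Take $R^2=C\ln(2/\varepsilon)$ with $C$ large. The Gaussian tail bound and $\|K\|_{\rm op}\le1$ give $4R^2\,\mathbb E\langle g,Kg\rangle\ge\lambda-\varepsilon/10$. The distribution of $g$ is symmetric, so
$$\mathbb EF(p')-F(p)=w^2\,\mathbb E\langle g,Kg\rangle\ge\frac{\max\{\zeta^3,\kappa_0\zeta^2\}}{4R^2}-\frac\varepsilon{10}.$$
Subtract this from (12) and maximize over $\zeta\ge0$. With $D=\Lambda+\eta^2$, the net loss is at most
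$$4D+O\big(R^2\min\{D^{3/4},D/\kappa_0\}\big)+\varepsilon/10.$$
This is concave in $D$. By (11), its expectation is at most $\varepsilon/5$ for
$$r=\big\lceil C'\min\{\varepsilon^{-4/3},(\kappa_0\varepsilon)^{-1}\}\ln^3(e/\varepsilon\varphi)\big\rceil.$$
Apply pipage rounding to $p'$. The shortfall from $\max F$ is nonnegative, so Markov's inequality completes the proof. ∎

Taking $v_i=x_i$, $\ell=0$ and $\kappa_0=0$ approximates $\mu_k$ in time $2^{\tilde O(\varepsilon^{-4/3})}\mathrm{poly}$.

### E. The Principal Score

For the principal score, we first estimate the leading eigenvector. The indices whose membership remains uncertain then have comparable weights. If these weights are small, errors on those indices matter little. If they are large, then $\kappa_0$ is large.

**Proposition 4**. *Principal Score Approximation.* A $k$-set with $\rho(S)\ge\rho_k-\varepsilon$ can be found with probability at least $2/3$ in time $2^{\tilde O(\varepsilon^{-4/3})}\mathrm{poly}$. Given $0<\tau\le\rho_k$, time $2^{\tilde O(1/(\tau^2\varepsilon))}\mathrm{poly}$ also suffices.

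*Proof*. Write $\rho=\rho_k$. We may assume $\rho\ge\varepsilon$. Let $S^*$ be optimal, and let $\pi\ge0$ be its leading eigenvector, scaled to sum to $1$ and extended by zero. Put $a=P\pi\in[0,1]^n$. On $S^*$ we have $a=\rho k\pi$, so $a$ has mean $\rho$ there. Hence $\theta^*=\min_{S^*}a_i\le\rho$.

Every $j\notin S^*$ has $a_j\le\theta^*$. Indeed, moving the weight $\pi_i$ from $i\in S^*$ to $j$ preserves the norm and changes the quadratic form by
$$2\pi_i\big(a_j-a_i+\pi_i(1-P_{ij})\big).$$
If $\pi_i>0$, optimality gives $a_j\le a_i$. If $\pi_i=0$, then $\pi$ remains a leading eigenvector after the swap, which forces $a_j=0$.

*Estimating the weights.* Draw $r_0=\lceil C\varepsilon^{-1}\ln(2/\varepsilon\varphi)\rceil$ indices $j_l$ from $\pi$, and put $\hat a_i=r_0^{-1}\sum_lP_{ij_l}$. Then $\mathrm{Var}(\hat a_i)\le a_i/r_0$. Fix a small constant $c$. For $C$ large, Bernstein's and Markov's inequalities show that, with probability at least $1/2$,
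$$\frac1k\sum_{i\in S^*}(\hat a_i-a_i)^2\le\frac{\rho\varepsilon}{100},$$
and $|\hat a_i-a_i|\le\frac12\max(a_i,\varepsilon)$ for all but $c\varepsilon^3k$ *exceptional* indices.

Since $\pi_j\le1/(\varepsilon\varphi n)$, a uniformly random tuple has these properties with probability at least $(\varepsilon\varphi)^{r_0}/2$. We try $2^{\tilde O(1/\varepsilon)}$ tuples. Each further guess below has polynomially many possibilities in $n$ and $1/\varepsilon$. We try them all, stop each run at the time bound, and keep the best set.

*Removing the normalization.* Guess $t\in[\rho-\varepsilon,\rho-\varepsilon/2]$ and define
$$\Phi(S)=\frac1{k^2}\sum_{i,j\in S}\hat a_i\hat a_jP_{ij}-\frac tk\sum_{i\in S}\hat a_i^2.$$
A $k$-set with $\Phi(S)>0$ has $\rho(S)>t$.

On $S^*$, the matrix $P_{S^*}/k-\rho I$ annihilates $a$ and has norm at most $2\rho$. Also, $\hat a$ has root mean square at least $0.9\rho$ there. Hence
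$$\Phi(S^*)\ge0.81\rho^2\varepsilon/2-\rho^2\varepsilon/50\ge\varepsilon\rho^2/3.$$

*The uncertain indices.* Guess a power of two $\theta$ with $\theta\le\max(\theta^*,\varepsilon)<2\theta$, and guess whether $\theta^*\ge\varepsilon$. Put
$$I=\{i:\hat a_i>3\theta\},\qquad J=\begin{cases}\{i:\theta/2\le\hat a_i\le3\theta\},&\theta^*\ge\varepsilon,\\ \{i:\hat a_i\le3\theta\},&\theta^*<\varepsilon.\end{cases}$$
The set $I\cup(S^*\cap J)$ differs from $S^*$ only in exceptional indices. Guess $k_1=|S^*\cap J|$, and optimize $\Phi(I\cup S_1)$ over $k_1$-subsets $S_1$ of $J$.

If $k_1\le c\varepsilon^3k$, take any such subset. Otherwise the objective is a constant plus $(3\theta k_1/k)^2F$, where $F$ has the form in Proposition 3 with $v_i=\hat a_ix_i/(3\theta)$. Its coefficient bound $B$ is polynomial in $1/\varepsilon$, and its selected fraction is at least $c\varepsilon^3\varphi$. Solve it with accuracy
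$$\varepsilon'=\min\Big\{1,\frac{\varepsilon(t+\varepsilon/2)^2}{100\theta^2}\Big\}.$$
Since $\rho/2\le t+\varepsilon/2\le\rho$, this loses at most $0.09\varepsilon\rho^2$ in $\Phi$.

Finally, add or remove at most $c\varepsilon^3k$ indices to obtain size $k$. All the changes of $O(c\varepsilon^3k)$ indices cost $O(c\varepsilon^3)$ in total. For small $c$, the resulting set has $\Phi>0$.

*Running time.* Since $\theta\le\rho$, we have $\varepsilon'\ge\varepsilon/400$. This proves the first bound.

For the second bound, assume $\varepsilon'<1$, since otherwise it is immediate. If $\theta^*<\varepsilon$, then $\theta\le\varepsilon\le\rho$, and
$$\varepsilon'^{-4/3}=O\big((\varepsilon/\rho^2)^{4/3}\big)=O\big(1/(\rho^2\varepsilon)\big).$$
If $\theta^*\ge\varepsilon$, put $U=r_0^{-1}\sum_lx_{j_l}x_{j_l}^T$, so $\|U\|_F\le1$. Every $i\in J$ has $\|v_i\|\ge1/6$ and $x_i^TUx_i\ge\hat a_i^2\ge\theta^2/4$. We may therefore take $\kappa_0=\theta^2/144$. Then $(\kappa_0\varepsilon')^{-1}=O(1/(\rho^2\varepsilon))$. ∎

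### F. Put Together

**Theorem 1**. *Optimal Exponents.* Suppose Assumption 1 holds. Fix $\varphi\in(0,1/2]$, let $k=\lfloor\varphi n\rfloor$, and allow any window length. The alert problem has

(a) exponent $4/3$ for $\mu$ at every fixed threshold in $(0,1)$;

(b) exponent $4/3$ for $\rho$ when the threshold is part of the input;

(c) exponent $1$ for $\rho$ at every fixed threshold in $(0,1)$.

If $a$ is the relevant exponent, then for every $c>0$, accuracy $(\log n)^{-1/a+c}$ is achievable in randomized polynomial time, while accuracy $(\log n)^{-1/a-c}$ is not. All the upper bounds hold without Assumption 1.

*Proof*. Propositions 3 and 4 give the upper bounds. An alert is raised when the returned set has score above $\tau-\varepsilon$, after running with accuracy $\varepsilon/2$.

In Proposition 1, $\varepsilon=\Theta(N^{-1/a})$. A smaller exponent would therefore solve gap Max-Cut in time $2^{O(N^{1-c'})}$ for some $c'>0$. Since $N=m\log^{O(1)}m$, this contradicts Assumption 1.

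For the polynomial-time lower bound, repeat every vector equally often and scale $k$ accordingly, before the final padding. This preserves $\mu_k$, by pipage rounding. It also preserves $\rho_k$. Indeed, a leading eigenvector is constant on copies, and pipage rounding applies to $\Phi$ with these weights and any $t$ below the score.

Choose the number of copies so that $\log n=\Theta(N^{1-c'})$. For small $c'$, accuracy $(\log n)^{-1/a-c}$ resolves the gap. A polynomial-time algorithm would again contradict Assumption 1. ∎

## IV. COMPARISON AND EVALUATION

Our evaluation is theoretical. As a baseline, consider the mean of the *signed* correlations, which is $\|\bar x_S\|^2$ for the centroid $\bar x_S$. The standard sampling argument applies here. Let $w$ be the mean of $r$ samples from an optimal set $S^*$, and select the $k$ largest values of $\langle x_i,w\rangle$. Then
$$\|\bar x_S\|^2\ge2\langle\bar x_S,w\rangle-\|w\|^2\ge\|\bar x_{S^*}\|^2-\|w-\bar x_{S^*}\|^2.$$
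The expected loss is at most $1/r$, so time $\varphi^{-O(1/\varepsilon)}\mathrm{poly}$ suffices. The instances of Proposition 1(c) have nonnegative correlations and show that this exponent is optimal.

*Table 1. Exponents for a fixed anomaly fraction up to 1/2. Lower bounds use Assumption 1.*

| Score | Threshold | Upper bound | Lower bound |
|---|---|---|---|
| Mean signed correlation | fixed | 1 | 1 |
| Mean absolute correlation | fixed, e.g. 0.75 | **4/3** | **4/3** |
| Principal score | part of the input | **4/3** | **4/3** |
| Principal score | fixed, e.g. 0.7 | **1** | **1** |

We make three remarks on these results.

1) Taking absolute values raises the exponent of the mean-correlation problem from $1$ to $4/3$.

2) At fixed thresholds, the principal-score criterion of rPS is easier to optimize accurately than the mean-correlation criterion behind gPS. Both admit smaller exponents than the known schemes for general networks.

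3) The algorithms establish asymptotic limits and are not intended for real-time use. The lower bounds use windows of length polynomial in $1/\varepsilon$ or longer. They do not rule out faster detection for a fixed window length or for typical data.

## V. CONCLUSION & FUTURE WORK

Under Assumption 1, we determined the time exponent of accurate correlated anomaly detection for a fixed anomaly fraction up to $1/2$. The algorithm uses the positive semidefiniteness of squared correlations to offset its rounding loss. Mutually unbiased bases give data on which no algorithm can achieve a smaller exponent.

Two questions remain. Our upper bounds contain powers of $\log(1/\varphi)$ in the exponent, and we do not know the optimal dependence when anomalies are very rare. It would also be useful to determine the exponent for the matrices in [1] that keep only positive or only negative correlations.
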